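# The Critical Frequency for Perfect Tracking by Proportionally Tuned Extremum Seeking

Claude

*Autonomous unpublished manuscript*

**Abstract.** Extremum seeking with growing frequencies and gains can track a moving minimizer perfectly once a base frequency $\omega$ exceeds an unspecified threshold. This paper determines the threshold, and the output below it, for the asymptotic and exponential laws of Yilmaz, Diagne and Krstic. The exact results concern smooth strongly convex costs with bounded optimal value and controlled drift. They require at least two inputs, with frequencies proportional to distinct gains that satisfy a parity condition. At every $\omega>0$, the output converges to an explicit running-maximum envelope of the optimal value. This holds for every initial condition under the asymptotic law, and for almost every one under the exponential law. Global perfect tracking occurs if and only if $\omega\ge\omega^*$, where $\omega^*$ is given in closed form and involves the cost only through its optimal value. Sufficiency extends to further tunings, including all scalar ones and the one simulated in the original paper. The proofs use phase locking and a monotonicity property of the dither phase in place of averaging.

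## I. Introduction

Extremum seeking (ES) minimizes a cost from measurements of its value. Its standard analyses [3], [4] compare the closed loop with an averaged gradient flow, so their conclusions hold for sufficiently high dither frequencies. For time-varying costs, they give convergence to a neighborhood of the minimizer [6], [7].

Yilmaz, Diagne and Krstic [1] remove the residual error by letting the amplitude, frequency and gain of the bounded ES law of [5] grow with time. They obtain local perfect tracking for all $\omega$ above some $\omega^*$. Their sequel [2] adds a high-pass filter and treats flatter costs and diverging optima. Its guarantees are semi-global in $\omega$. Neither paper identifies $\omega^*$.

Several works go beyond semi-global averaging for static costs. Global practical stability is proved in [8], less conservative frequency bounds for two-variable quadratics in [9], and regional estimates without averaging in [10]. In sliding-mode ES [11]–[13], a periodic switching function locks the output to a prescribed ramp. Our barrier argument is a smooth, multi-frequency version of that mechanism.

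The laws of [1] have a feature that averaging hides. They multiply the unfiltered output by an unbounded gain and place the product in the dither phase. The optimal value $y^*(t)$ therefore shifts the instantaneous frequency by an amount comparable to the frequency itself. We ask how large $\omega$ must be to overcome this shift, and what the loop does when $\omega$ is smaller.

We answer both questions for proportional tuning, $\omega_i=\omega k_i$, under Assumptions 1–4 below. For the exponential law with growth parameter $\lambda$, the answer is

$$
y(t)=-\omega+\max_{t_0\le s\le t}e^{-2\lambda(t-s)}\big(\omega+y^*(s)\big)+o(1),\qquad
\omega^*=-\liminf_{t\to\infty}\Big(y^*+\frac{\dot y^*}{2\lambda}\Big).
$$

The first formula holds for almost every initial condition, and for every one if $\limsup y^*>-\omega$. Thus the loop acts as a leaky peak detector of the optimal value. The dimension, the curvature and the path of the minimizer do not enter. The running maximum is the familiar Skorokhod reflection [14].

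For the tunings we cover, convergence above the threshold is global. It needs neither the lower bounds on $k_i\alpha_i$ nor the growth exponents above $1/2$ that [1] requires for a moving minimizer. In exchange, our drift bounds are global, whereas those of [1] are local. We do not treat the filtered laws of [2].

Section II gives a barrier lemma, and Section III states the problem. Sections IV and V treat the two laws. Section VI applies the results to the example of [1], and Section VII concludes.

*Notation:* $|\cdot|$ is the Euclidean norm, $\nabla$ acts on $\theta$, and $\operatorname{vol}$ is Lebesgue measure. The constant $C$ may change from line to line.

## II. Preliminaries

A *tuning* is a list of positive frequencies $\omega_i$ and positive gains $k_i$, $i=1,\dots,n$.

**Definition 1.** A number $c>0$ is a *descent speed* of a tuning if there are $L,K_0>0$ with the following property. Let $B\ge1$, and let $Z\in\mathbb R^n$ satisfy $|Z|\ge K_0B$. Then every $C^1$ function $Y$ with

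$$
\frac{dY}{d\tau}\le\sum_{i=1}^n Z_i\cos(\omega_i\tau+k_iY)+B \tag{1}
$$

on an interval $[\tau_0,\tau_1]$ satisfies $Y(\tau)-Y(\tau_0)\le L-c(\tau-\tau_0)$ there.

**Lemma 1.**

- (a) Let the gains be distinct. There is $A>0$, depending only on the gains, such that for every $\omega>0$ the number $\omega-A\max_i|\omega_i-\omega k_i|$ is a descent speed whenever it is positive. In particular, $\omega$ is a descent speed when $\omega_i=\omega k_i$ for all $i$.
- (b) If $n=2$, $k_1<k_2$ and $\omega_1/k_1\le\omega_2/k_2$, then $\omega_1/k_1$ is a descent speed.

*Proof.* (a) Put $W=Y+\omega\tau$, $\delta_i=\omega_i-\omega k_i$ and $\Delta=\max_i|\delta_i|$. Then

$$
\frac{dW}{d\tau}\le |Z|F(\tau,W)+B+\omega,\qquad F=\sum_i\frac{Z_i}{|Z|}\cos(k_iW+\delta_i\tau).
$$

The gains are distinct and positive. Hence, over any $W$-interval of length $L$, the means of $F$ and $F^2$ are $O(1/L)$ and $\frac12+O(1/L)$, uniformly in $Z$ and $\tau$.

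Choose $L$ so that the first mean is at most $1/(12\sqrt n)$ in modulus and the second is at least $1/3$. Since $|F|\le\sqrt n$, the mean of $|F|$ is at least $1/(3\sqrt n)$. The negative part of $F$ therefore has mean at least $2\gamma$, where $\gamma=1/(16\sqrt n)$.

At any time $\tau'$, the interval $[W(\tau'),W(\tau')+L]$ thus contains a point where $F\le-2\gamma$. Since $|\partial_\tau F|\le\sqrt n\Delta$, we have $F\le-\gamma$ at that point for a further time $\gamma/(\sqrt n\Delta)$, or forever if $\Delta=0$. If $\gamma|Z|>B+\omega$, then $W$ cannot cross the point upward during that time. Repeating the argument gives

$$
W(\tau)-W(\tau_0)\le L+16nL\Delta(\tau-\tau_0).
$$

Take $A=16nL$.

(b) Put $c=\omega_1/k_1$, $W=Y+c\tau$ and $\delta=\omega_2-ck_2\ge0$. The sum in (1) equals

$$
|Z_1|\cos(k_1W+\vartheta_1)+|Z_2|\cos(k_2W+\delta\tau+\vartheta_2),\qquad \vartheta_i\in\{0,\pi\}.
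$$

Choose $\gamma>0$ with $(\pi-2\gamma)k_2>(\pi+2\gamma)k_1$, and let $\mathcal A=[\frac\pi2+\gamma,\frac{3\pi}2-\gamma]+2\pi\mathbb Z$. There is a closed interval $I\subset[W(\tau_0),W(\tau_0)+3\pi/k_1]$ of length $(\pi-2\gamma)/k_1$ on which the first phase lies in $\mathcal A$.

Let $b(\tau)$ be the largest point of $I$ at which the second phase lies in $\mathcal A$. It exists because the gaps of $\mathcal A$ have length $\pi+2\gamma$. The function $b$ is piecewise affine with slopes $0$ and $-\delta/k_2$, and it jumps only upward. On its graph the sum is at most $-|Z|\sin\gamma$. If $|Z|\sin\gamma>B+c+\delta/k_2$, then $W$ stays below $b$, and so $W\le W(\tau_0)+3\pi/k_1$. ∎

## III. Problem Statement

Let $y(t)=J(\theta(t),t)$ be the measured cost, with $\theta\in\mathbb R^n$ and $t\ge t_0$. In the notation of [1], $J(\theta,t)$ stands for $J(\theta,\zeta(t))$. For the minimizer $\theta^*(t)$, write

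$$
y^*(t)=J(\theta^*(t),t),\qquad \tilde\theta=\theta-\theta^*,\qquad \rho=1+|\tilde\theta|.
$$

**Assumption 1.** The functions $J$, $\nabla J$ and $\theta^*$ are $C^1$. There are $\kappa_1,\kappa_2>0$ such that $\tilde\theta^T\nabla J\ge\kappa_1|\tilde\theta|^2$ and $|\nabla^2J|\le\kappa_2$ everywhere.

**Assumption 2.** There is $M$ such that $|y^*|+|\dot\theta^*|\le M$ and $|\partial_tJ|+|\partial_t\nabla J|\le M\rho$ everywhere.

**Assumption 3.** $J$ is $C^2$ and $\nabla^2J\succeq\kappa_1I$. For every $R$, the derivative $\partial_t^2J$ is bounded on $\{|\tilde\theta|\le R,\ t\ge t_0\}$.

**Assumption 4.** The gains are distinct and $\omega_i=\omega k_i$. Some ratio $k_i/k_j$ is rational, with an even numerator or denominator in lowest terms.

Assumption 1 is the convexity condition of [1]. Integration along segments gives

$$
\kappa_1|\tilde\theta|\le|\nabla J|\le\kappa_2|\tilde\theta|,\qquad
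\tfrac{\kappa_1}2|\tilde\theta|^2\le J-y^*\le\tfrac{\kappa_2}2|\tilde\theta|^2. \tag{2}
$$

Assumption 2 admits quadratics with a moving center and a drifting offset. It makes $\dot y^*=\partial_tJ(\theta^*,t)$ bounded. Assumptions 3 and 4 are needed only for the exact formulas and for necessity. Assumption 3 makes $\ddot y^*$ bounded, and Assumption 4 holds, for example, when $k_i=i$ and $n\ge2$.

The laws of [1] are

$$
\dot\theta_i=\nu(t)\,a_i\cos\big(\omega_i\eta(t)+k_i\varphi(t)y\big),\qquad a_i=\sqrt{\alpha_i\omega_i}>0, \tag{3}
$$

with the functions in Table I. Solutions are unique and exist for all $t\ge t_0$, since the right-hand side is $C^1$ in $\theta$ and bounded by $C\nu(t)$.

| | Asymptotic ES | Exponential ES |
|---|---|---|
| $\varphi$ | $\mu^{2/r}$ | $e^{2\lambda(t-t_0)}$ |
| $\nu$ | $\varphi^{m/2}$ | $\varphi^{p/2}$ |
| $\eta$ | $t_0+\mu^{(r+2)/r}-1$ | $t_0+\varphi-1$ |
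| $\sigma=\dot\eta/\varphi$ | $\beta(r+2)/r$ | $2\lambda$ |
| $\ell=\dot\varphi/\varphi$ | $2\beta/(r\mu)$ | $2\lambda$ |

*Table I. Design functions, with $\mu=1+\beta(t-t_0)$, any $\beta,r,\lambda>0$, and $m,p\in(0,1]$.*

In both designs, $\sigma$ is constant and $\ell$ is positive and nonincreasing with bounded derivative. The functions $\nu$ and $\varphi/\nu^2$ are nondecreasing and at least $1$. Moreover,

$$
\nu\to\infty,\qquad \dot\nu\le C\nu,\qquad \int_{t_0}^t\nu\,ds\le C\,\frac{\nu(t)}{\ell(t)}. \tag{4}
$$

A solution *tracks perfectly* if $\tilde\theta(t)\to0$. To describe the output, define for $c>0$

$$
\Gamma_c=c\eta+\varphi y^*,\qquad
E_c(t)=\frac{\max_{t_0\le s\le t}\Gamma_c(s)-c\eta(t)}{\varphi(t)}\ \ge y^*(t), \tag{5}
$$

and set

$$
h=\frac{\dot y^*+\ell y^*}{\sigma},\qquad \omega^*=\limsup_{t\to\infty}(-h(t)). \tag{6}
$$

Then $\dot\Gamma_c=\dot\eta\,(c+h)$. Since $|y^*|\le M$, any maximizer $s$ in (5) satisfies

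$$
c\,\big(\eta(t)-\eta(s)\big)\le2M\varphi(t). \tag{7}
$$

Evaluating the expression for $E_{c'}$ at this $s$ gives

$$
E_c\le E_{c'}+\frac{2M(c'-c)}{c},\qquad 0<c<c'. \tag{8}
$$

## IV. Asymptotic ES Design

Here $\ell\to0$, so $\omega^*=\sigma^{-1}\limsup_{t\to\infty}(-\dot y^*)$. The envelope becomes a peak detector with a limited rate of fall.

**Theorem 1.** Consider the asymptotic law (3) under Assumptions 1 and 2, and put

$$
\bar E_c(t)=\max_{t_0\le s\le t}\big[y^*(s)-\sigma c\,(t-s)\big].
$$

- (i) Let $c$ be a descent speed of the tuning. Every solution satisfies $\limsup(y-\bar E_c)\le0$. Every solution tracks perfectly if $c\ge\omega^*$, and satisfies $|\tilde\theta|=O(1/\nu)$ if $c>\omega^*$.
- (ii) Let Assumptions 3 and 4 also hold. For every $\omega>0$, every solution satisfies $y-\bar E_\omega\to0$. All solutions track perfectly if $\omega\ge\omega^*$, and none does if $\omega<\omega^*$.

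*Proof.* Steps 1–7 use only the properties common to both designs, and they will be reused in Section V.

**Step 1: Time transformation.** Along a solution, put

$$
\tau=\eta(t),\qquad Y=\varphi y,\qquad z_i=\nu a_i\,\partial_{\theta_i}J,\qquad w=\partial_tJ.
$$

Then $\dot y=u+w$, where $u=\sum_iz_i\cos(\omega_i\tau+k_iY)$, and

$$
\sigma\frac{dY}{d\tau}=u+w+\ell y. \tag{9}
$$

Assumptions 1 and 2 give $|z|\le C\nu\rho$ and $|\dot z|\le C(\nu^2+\nu\rho)$. Since $\nu^2\le\varphi$,

$$
\frac{d\varphi}{d\tau}\le C,\qquad \Big|\frac{d\tilde\theta}{d\tau}\Big|\le\frac C\nu,\qquad \Big|\frac{dz}{d\tau}\Big|\le C\rho. \tag{10}
$$

Call $[s,s']$ a *$T$-window* if $\eta(s')-\eta(s)=T$. On such a window, $\varphi$, $\nu$ and $\rho$ change by at most a factor depending on $T$, and $\tilde\theta$ changes by at most $CT/\nu(s)$.

**Step 2: Phase locking.** On a $T$-window, freeze the coefficients in (9) at $Z=z(s)/\sigma$. By (10) and $|w+\ell y|\le C(\rho+\ell\rho^2)$, the function $Y$ satisfies (1) with

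$$
B=C_T\big(\rho(s)+\ell(s)\rho(s)^2\big)\ge1.
$$

By (2), $|Z|$ is at least a fixed positive multiple of $\nu(s)|\tilde\theta(s)|$. Definition 1 therefore provides $K=K(T)$ such that

$$
\nu|\tilde\theta|\ge K(\rho+\ell\rho^2)\quad\text{at time }s \tag{11}
$$

implies

$$
Y(t)-Y(s)\le L-c\big(\eta(t)-\eta(s)\big),\qquad t\in[s,s']. \tag{12}
$$

The constant $L$ does not depend on $T$.

**Step 3: Boundedness.** Lemma 2 in the Appendix shows that $\ell\rho/\nu\to0$ along every solution. Hence (11) holds at all sufficiently late times at which $|\tilde\theta|\ge1$.

Take $T=L/c$, and consider consecutive late $T$-windows. If $|\tilde\theta(s)|\ge1$ and $y(s)\ge0$, then (12) gives $Y(s')\le Y(s)$, and hence $y(s')\le y(s)$. Otherwise, (2) gives $|\tilde\theta(s)|\le\max\{1,\sqrt{2M/\kappa_1}\}$, and (10) bounds $y(s')$ by a constant.

Thus $y$ is bounded at the window endpoints. By (2) and (10), $\tilde\theta$ is bounded on $[t_0,\infty)$.

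**Step 4: Upper envelope.** Fix a solution and $\varepsilon\in(0,c)$, and take $T=L/\varepsilon$. By Step 3, there is $K'$ such that $\nu|\tilde\theta|\ge K'$ implies (11). Divide $[t_0,\infty)$ into $T$-windows, and put

$$
U=Y+(c-\varepsilon)\eta=\Gamma_{c-\varepsilon}+\varphi\,(y-y^*).
$$

On each window $[s,s']$ there are two cases.

*Case 1:* $\nu(s)|\tilde\theta(s)|\ge K'$. By (12), $U(s')\le U(s)$, and $U\le U(s)+L$ throughout the window.

*Case 2:* $\nu(s)|\tilde\theta(s)|<K'$. By Step 1, $|\tilde\theta|\le C/\nu$ throughout the window. By (2), $U\le\Gamma_{c-\varepsilon}+C\varphi/\nu^2$ there.

Since $\varphi/\nu^2$ is nondecreasing and at least $1$, induction over the windows gives

$$
U(t)\le\max_{t_0\le s\le t}\Gamma_{c-\varepsilon}(s)+C\frac{\varphi(t)}{\nu(t)^2}.
$$

Equivalently,

$$
y\le E_{c-\varepsilon}+\frac{C}{\nu^2}, \tag{13}
$$

where $C$ depends on $\varepsilon$ and on the solution. Letting $t\to\infty$ and then $\varepsilon\to0$, and using (8), we obtain

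$$
\limsup_{t\to\infty}(y-E_c)\le0. \tag{14}
$$

**Step 5: Convergence above the threshold.** If $c'>\max\{\omega^*,0\}$, then $\Gamma_{c'}$ is eventually increasing, so $E_{c'}-y^*=O(1/\varphi)$.

When $c>\omega^*$, apply this with $c'=c-\varepsilon$ for small $\varepsilon$. Then (13) and (2) give $|\tilde\theta|=O(1/\nu)$.

When $c=\omega^*$, let $c'\downarrow c$ in (8) to obtain $E_c-y^*\to0$. Then (14) and (2) give $\tilde\theta\to0$.

**Step 6: Monotonicity of the phase.** Now impose Assumptions 3 and 4. By Lemma 1(a), Steps 1–5 apply with $c=\omega$. All channels are driven by a single phase:

$$
\dot\theta=\nu f(\Psi),\qquad \Psi=\omega\eta+\varphi y,\qquad f_i(\Psi)=a_i\cos(k_i\Psi).
$$

The two cosines singled out by Assumption 4 have a common period. They have no common zero, since one would make $k_i/k_j$ a ratio of odd integers. Hence $|f|\ge f_0>0$ on $\mathbb R$.

Define

$$
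P=\frac{\dot\Psi}{\varphi}=\sigma\omega+u+w+\ell y,\qquad D=\nu\varphi\,\nabla J^Tf'(\Psi).
$$

Note that $D$ is the divergence of the closed-loop vector field. Differentiating $u=\nu\nabla J^Tf(\Psi)$ gives

$$
\dot u=DP+\nu^2f^T\nabla^2J\,f+\dot\nu\,\nabla J^Tf+\nu\,(\partial_t\nabla J)^Tf.
$$

On $|\tilde\theta|\le R$, the last two terms are $O(\nu)$. So are

$$
\dot w=\nu(\partial_t\nabla J)^Tf+\partial_t^2J\qquad\text{and}\qquad \frac{d(\ell y)}{dt}=\dot\ell y+\ell(u+w).
$$

Consequently, there is a time $t_R$, independent of the solution, such that

$$
\dot P=DP+Q,\qquad Q\ge\kappa_1f_0^2\nu^2-C_R\nu\ge1, \tag{15}
$$

whenever $t\ge t_R$ and $|\tilde\theta|\le R$. With $\mathcal J(t)=\exp\int_{t_R}^tD\,ds$, this becomes

$$
\frac d{dt}\frac P{\mathcal J}=\frac Q{\mathcal J}\ge\frac1{\mathcal J}>0. \tag{16}
$$

Every solution is bounded by some integer $R$. By (16), once $P$ is nonnegative after $t_R$, it stays positive. So each solution satisfies exactly one of the following:

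- **(A)** $\Psi$ is eventually increasing.
- **(B)** $P<0$ for all $t\ge t_R$.

In case (B), $\Psi$ is bounded above. Since $\Psi\ge\Gamma_\omega$, case (B) cannot occur when $\Gamma_\omega$ is unbounded above.

**Step 7: Lower envelope and failure below the threshold.** In case (A), let $\Psi$ be increasing on $[t_1,\infty)$. Then $\Psi(t)\ge\Psi(s)\ge\Gamma_\omega(s)$ for $t_1\le s\le t$. Since $\Gamma_\omega$ is bounded on $[t_0,t_1]$, we get $y\ge E_\omega-C/\varphi$. Together with (14), this proves

$$
y-E_\omega\to0\quad\text{in case (A)}. \tag{17}
$$

Suppose that $\omega<\omega^*$. Under Assumption 3, $h$ is Lipschitz. Hence there are $d,b>0$ and times $s_j\to\infty$ with $\omega+h\le-d$ on $[s_j,s_j+b]$. It follows that

$$
(E_\omega-y^*)(s_j+b)\ge\frac{\Gamma_\omega(s_j)-\Gamma_\omega(s_j+b)}{\varphi(s_j+b)}\ge d\sigma b\,e^{-\ell(t_0)b}>0.
$$

By (17) and (2), no solution in case (A) tracks perfectly.

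**Step 8: Specialization to the asymptotic law.** Here $\eta/\varphi\to\infty$, so $\Gamma_\omega\to\infty$ and every solution is in case (A).

It remains to compare $E_c$ with $\bar E_c$. For bounded $t-s$, we have uniformly

$$
\frac{\varphi(s)}{\varphi(t)}\to1,\qquad \frac{\eta(t)-\eta(s)}{\varphi(t)}-\sigma(t-s)\to0 .
$$

Maximizers for $\bar E_c$ satisfy $t-s\le2M/(\sigma c)$. By (7), those for $E_c$ satisfy $t-s\le2M/(\sigma c)+1$ for large $t$. Therefore $E_c-\bar E_c\to0$, and Steps 4, 5 and 7 give the theorem. ∎

In particular, if the optimal value is constant, then $\omega^*=0$. With distinct gains and proportional tuning, every positive frequency then gives global perfect tracking of any minimizer allowed by Assumptions 1 and 2.

## V. Exponential ES Design

In this design the phase gain grows as fast as the clock $\eta$. The level of the optimal value now matters, in addition to its slope. Formulas (5) and (6) become

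$$
E_c(t)=-c+\max_{t_0\le s\le t}e^{-2\lambda(t-s)}\big(c+y^*(s)\big),\qquad
\omega^*=-\liminf_{t\to\infty}\Big(y^*+\frac{\dot y^*}{2\lambda}\Big). \tag{18}
$$

**Theorem 2.** Consider the exponential law (3) under Assumptions 1 and 2.

- (i) Let $c$ be a descent speed of the tuning. Every solution satisfies $\limsup(y-E_c)\le0$. Every solution tracks perfectly if $c\ge\omega^*$, and satisfies $|\tilde\theta|=O(e^{-\lambda pt})$ if $c>\omega^*$.
- (ii) Let Assumptions 3 and 4 also hold, and let $\omega>0$. There is a null set $\mathcal N\subset\mathbb R^n$ such that $y-E_\omega\to0$ whenever $\theta(t_0)\notin\mathcal N$. One can take $\mathcal N=\emptyset$ if $\limsup y^*>-\omega$. All solutions track perfectly if $\omega\ge\omega^*$, and none starting outside $\mathcal N$ does if $\omega<\omega^*$.

*Proof.*

**Step 1: Reduction to case (B).** Part (i) follows from Steps 1–5 of the preceding proof. By Steps 6 and 7 of that proof, part (ii) holds with $\mathcal N$ equal to the set of initial conditions in case (B).

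Here $\Gamma_\omega=\varphi\,(\omega+y^*)+\omega(t_0-1)$. This is unbounded above if $\limsup y^*>-\omega$, and then $\mathcal N$ is empty. It remains to show that $\mathcal N$ is always null.

**Step 2: Volume estimate.** We use a volume argument in the spirit of [15]. For an integer $R$, let $\mathcal B_R$ be the set of states at time $t_R$ whose solutions satisfy $|\tilde\theta|\le R$ and $P\le0$ for all $t\ge t_R$. This set is compact. Integrating (16) gives

$$
\int_{t_R}^\infty\frac{dt}{\mathcal J(t)}\le|P(t_R)|\le C_R\qquad\text{on }\mathcal B_R. \tag{19}
$$

By Liouville's formula, $\mathcal J(t)$ is the Jacobian determinant of the flow from $t_R$ to $t$. The image of $\mathcal B_R$ lies in a ball of radius $R$, whose volume we denote by $v_R$. Hence $\int_{\mathcal B_R}\mathcal J(t)\,d\theta\le v_R$. The Cauchy–Schwarz inequality now gives

$$
\int_{\mathcal B_R}\frac{d\theta}{\mathcal J(t)}\ge\frac{(\operatorname{vol}\mathcal B_R)^2}{v_R},\qquad t\ge t_R.
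$$

Integrate this over $t\in[t_R,\infty)$. By (19) and Tonelli's theorem, the left side has a finite integral. Therefore $\operatorname{vol}\mathcal B_R=0$.

**Step 3: Return to the initial time.** The flow from $t_0$ to $t_R$ is a $C^1$ diffeomorphism, so the preimage of $\mathcal B_R$ is null. The set $\mathcal N$ lies in the countable union of these preimages. ∎

**Remark 1.** In the setting of Theorem 2(ii), suppose that $\sup y^*<-\omega$. Then (18) gives $y(t)\to-\omega$ for almost every initial condition. The loop regulates the cost to a level set by its own tuning, even when the cost is static.

**Remark 2.** The rate $1/\nu$ agrees with that of [1] for $m=1$ or $p=1$, and is slower for smaller exponents. At a fixed tuning, it cannot be improved under Assumptions 1 and 2, as the following standard two-cost argument shows.

Let $c$ be a descent speed, and let $\theta^0(t)$ be a solution for $J=\frac12|\theta|^2$. Then $\theta^0=O(1/\nu)$ by part (i) of the relevant theorem. For $0<\delta<\sigma c/a_1$, put

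$$
J_\pm(\theta,t)=\tfrac12|\theta|^2\mp\frac{\delta}{\nu(t)}\big(\theta_1-\theta^0_1(t)\big).
$$

Both costs satisfy Assumptions 1 and 2, with $\omega^*\le\delta a_1/\sigma<c$. The same function $\theta^0$ solves (3) for both, while their minimizers are $2\delta/\nu$ apart. For at least one of them, $\limsup\nu|\tilde\theta|\ge\delta$.

## VI. Example

The cost simulated in [1] is

$$
J=0.2\sin(0.5t)+\big(\theta_1+1-0.2\sin(0.7t)\big)^2+\big(\theta_2-1-0.3\cos(0.8t)\big)^2 .
$$

The exponential law is used there with $\lambda=0.1$, $p=0.51$ and $(k_1,k_2)=(10,11)$. Assumptions 1–3 hold, and (18) gives

$$
\omega^*=\max_t\big(-0.2\sin(0.5t)-0.5\cos(0.5t)\big)=\sqrt{0.29}\approx0.5385.
$$

The frequencies in [1] are $(\omega_1,\omega_2)=(10,12)$. By Lemma 1(b), this tuning has descent speed $1>\omega^*$. Theorem 2(i) therefore shows that the simulated design tracks perfectly from every initial condition, for any $\alpha_1,\alpha_2>0$.

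Now take $(\omega_1,\omega_2)=(10\omega,11\omega)$, which satisfies Assumption 4. Since $\limsup y^*>0$, there are no exceptional initial conditions. Every solution tracks perfectly when $\omega\ge\sqrt{0.29}$, and none does when $\omega<\sqrt{0.29}$. In the latter case, the limiting output leaves $y^*$ once per period and decays toward $-\omega$ at rate $0.2$ until it meets $y^*$ again.

Finally, take $\omega=1$, which is above the threshold, and subtract $2$ from the cost. The gradient and the minimizer are unchanged. Yet Remark 1 shows that, for almost every initial condition,

$$
y(t)\to-1,\qquad |\tilde\theta(t)|^2=1-0.2\sin(0.5t)+o(1).
$$

## VII. Conclusion

Under Assumptions 1–4, we determined the limiting output of both laws of [1] at every frequency, apart from a possible null set of initial conditions for the exponential law. The critical frequency is the smallest $\omega$ for which the optimal value cannot persistently reverse the dither phase $\omega\eta+\varphi y^*$. Phase locking bounds the output from above, and monotonicity of the phase bounds it from below.

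For a single input, and for the other tunings in Lemma 1 that fall outside Assumption 4, we proved the upper envelope and the sufficient condition only. The exact threshold for general tunings is not determined here.

## Appendix

### A. Additional Lemma

**Lemma 2.** Under Assumptions 1 and 2, every solution of either law (3) satisfies $\ell\rho/\nu=O(\nu^{-1/4})$.

*Proof.* Put $N=\nu/\ell$, which is positive and nondecreasing. Since $|\dot{\tilde\theta}|\le C\nu$, (4) gives $\rho=O(N)$.

With the notation of Step 1 in Section IV, introduce the usual first-order corrector from averaging,

$$
S=\sum_i\frac{z_i}{k_i}\sin(\omega_i\eta+k_iY).
$$

Differentiation gives

$$
\dot S=u\dot Y+\sigma\varphi\sum_i\frac{\omega_i}{k_i}z_i\cos(\omega_i\eta+k_iY)+\sum_i\frac{\dot z_i}{k_i}\sin(\omega_i\eta+k_iY).
$$

Using (9), $\nu^2\le\varphi$, and the bounds on $z$ and $\dot z$, we obtain

$$
\frac S\varphi=O(\rho),\qquad \frac d{dt}\frac S\varphi=u(u+w+\ell y)+O(\nu\rho).
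$$

Since $\dot\ell\le0$, $\dot y=u+w$ and $-u(u+w)\le w^2/4$,

$$
\frac d{dt}\Big(\frac{\ell y^2}2-\frac S\varphi\Big)\le\ell yw+\frac{w^2}4+O(\nu\rho)=O(\ell\rho^3+\rho^2+\nu\rho)=O(\nu N^2).
$$

By (4) and the monotonicity of $N$, integration gives $\ell y^2=O(N^3)$. By (2), $\rho^4=O(1+y^2)$. Hence $\rho^4=O(N^3/\ell)=O(N^4/\nu)$, which is the claim. ∎
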